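\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\X}{\mathcal X}
\newcommand{\LL}{\mathcal L}
\newcommand{\GG}{\mathcal G}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\ep}{\varepsilon}

\begin{document}
\title{\bf Converse Khasminskii-Type and LaSalle-Type Theorems for Autonomous Stochastic Evolution Delay Equations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider autonomous stochastic evolution equations with one constant delay on a compactly embedded Gelfand triple. The leading operator is locally monotone and coercive. The other coefficients are Lipschitz on bounded sets, with no growth, smoothness or non-degeneracy condition. We prove that a Khasminskii-type functional exists if and only if the solutions are bounded in probability on finite time intervals, uniformly over bounded sets of initial data. A positive definite LaSalle-type functional exists if and only if, in addition, the zero solution is stable in probability and attracts each solution almost surely. Locally, our functionals are $C^\infty$ functions of the energy, finitely many coordinates and finitely many integrals over the past, so It\^o's formula applies to them. Without delay the uniformity is automatic, and Khasminskii's test is then necessary and sufficient for non-explosion.
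\end{abstract}

\section{Introduction}

Lyapunov functions are the main tool for showing that a nonlinear stochastic system with memory has global solutions and that these solutions settle down. Bao, Mao and Yuan \cite{bmy} proposed two such tests for the evolution equation
\begin{equation}\label{eq}
dx(t)=[A(x(t))+f(x(t),x(t-\tau))]dt+g(x(t),x(t-\tau))dB(t),
\end{equation}
where $f$ and $g$ are locally Lipschitz and may grow faster than linearly. One is a Khasminskii-type test for global existence. The other is a LaSalle-type test for almost sure asymptotic stability, in which the diffusion operator is bounded by an integrable function of time minus a dissipation term. Both descend from finite-dimensional theorems of Mao \cite{mao} and Mao and Rassias \cite{mr}, and both rest on functionals of the additive form $U(x(t))+\int_{t-\tau}^tW(x(s))ds$.

These tests give sufficient conditions only. Consider, with Dirichlet conditions on $(0,\pi)$ and polynomials $h_1,h_2$ vanishing at zero,
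\begin{equation}\label{heat}
dy(t)=[y_{xx}(t)-y^3(t)+h_1(y(t-\tau))]dt+h_2(y(t-\tau))dB(t).
\end{equation}
The quadratic case is the motivating example of \cite{bmy}. For higher degrees the cubic damping no longer absorbs the delayed noise in the energy balance. When a test fails in this way, one wants to know whether the fault lies with the equation, with the chosen functional, or with the method. That is the question answered by a converse theorem.

For ordinary differential equations, smooth converse theorems are due to Kurzweil \cite{kurz} and Massera \cite{mass} for stability, and to Angeli and Sontag \cite{as} for global existence. For finite-dimensional diffusions, see Khasminskii \cite{kh}, Kushner \cite{kush} and Cesaroni \cite{ces}, and see Mari and Valtorta \cite{mv} for the necessity of Khasminskii's condition on Riemannian manifolds. In infinite dimensions, linear stochastic equations have a converse theory based on quadratic forms \cite[Chapter 11]{dpz}, \cite{cov}. For nonlinear deterministic systems, Bachmann and Mironchenko \cite{bm1,bm2} recently obtained converse Lyapunov functions that are Lipschitz on bounded sets. Such regularity is too weak for It\^o's formula. We know of no converse theorem that supplies twice differentiable functions for nonlinear stochastic evolution equations with merely Lipschitz coefficients, even when $\tau=0$.

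The difficulty is regularity. The natural candidates are exit probabilities, which need not be differentiable when the noise is degenerate and the coefficients are not smooth. The usual remedy is to mollify, but the resulting error involves the unbounded nonlinear operator $A$.

In this paper we prove converses of both tests. We assume that the equation is autonomous, that $V$ is reflexive and compactly embedded in $H$, that $A$ is locally monotone, coercive, hemicontinuous and of standard growth, and that $f,g$ are Lipschitz on bounded sets. This covers the autonomous equations of \cite{bmy} and also, for example, the two-dimensional Navier--Stokes equations in a bounded domain with delayed forcing and noise. The results are as follows.
\begin{itemize}
\item A radially unbounded functional, bounded on bounded sets and satisfying $\LL U\le U$, exists if and only if the solutions are bounded in probability on finite intervals, uniformly over bounded initial data (Theorem \ref{khas}).
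\item Suppose that $f$ and $g$ vanish at zero. A positive definite functional of this kind with $\partial_tU+\LL U\le e^{-t}-w(U)$ exists if and only if, in addition, the zero solution is stable in probability and attracts each solution almost surely (Theorem \ref{las}).
\item For $\tau=0$ the uniform boundedness follows from non-explosion alone. For $\tau>0$ it cannot be dropped, by an example of Mancilla-Aguilar and Haimovich \cite{mah}.
\end{itemize}
Our functionals may depend nonlinearly on the integrals over the past. Example \ref{additive} shows that the additive form is too narrow for a converse. The theorems assert existence; they do not bound the number of variables needed.

The proofs rest on a smoothing theorem. We follow finitely many observables of the solution and treat the rest of the state as a control. The value function of this finite-dimensional control problem can be mollified, and we show that it approaches the desired quantity as more observables are added. Several ingredients are borrowed. Functions of finitely many modes and the energy, with the remaining modes treated as an uncertainty, were used for fluids by Goulart and Chernyshenko \cite{gc}. Our functionals are close to the quasi-tame functions of Mohammed \cite{moh}. Mollifying a value function to obtain a classical supersolution is an idea of Krylov \cite{kry}, and the gluing argument is that of Richberg \cite{rich}, in the form given in \cite[Chapter I, \S5]{dem}.

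Section 2 fixes the setting. Section 3 proves the smoothing theorem. Sections 4 and 5 contain the two converse theorems, with examples.

\section{Preliminaries}

Let $V$ be a separable reflexive Banach space and let $H,K$ be separable Hilbert spaces, with dense and compact embeddings
\[
V\hookrightarrow H\equiv H^*\hookrightarrow V^*.
\]
The norms of $V,H,V^*$ are $\|\cdot\|,|\cdot|,\|\cdot\|_*$. We write $\la\cdot,\cdot\ra$ for the duality and for scalar products, and $\|\cdot\|_2$ for the Hilbert--Schmidt norm. Fix an orthonormal basis $(e_i)$ of $H$ whose span is a dense subspace of $V$. Let $B$ be a cylindrical Wiener process on $K$. A $Q$-Wiener process is covered by replacing $g$ with $gQ^{1/2}$.

\begin{assumption}\label{asA}
There are $p\ge2$, $\alpha>0$ and $\lambda,\beta\ge0$ such that $A:V\to V^*$ satisfies, for all $u,u',e\in V$:
\begin{enumerate}
\item[(A.1)] (Local monotonicity) $2\la A(u)-A(u'),u-u'\ra\le\lambda(1+\|u'\|^p)|u-u'|^2$;
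\item[(A.2)] (Coercivity) $2\la A(u),u\ra\le\lambda|u|^2-\alpha\|u\|^p$;
\item[(A.3)] (Hemicontinuity) $s\mapsto\la A(u+su'),e\ra$ is continuous;
\item[(A.4)] (Growth) $\|A(u)\|_*\le\lambda(1+\|u\|^{p-1})(1+|u|)^\beta$.
\end{enumerate}
\end{assumption}

\begin{assumption}\label{asB}
The maps $f:H\times H\to H$ and $g:H\times H\to L_2(K,H)$ are Lipschitz on bounded sets.
\end{assumption}

Both assumptions are in force throughout. Moving $\lambda u/2$ from $A$ to $f$, we may and do assume that $2\la A(u),u\ra\le-\alpha\|u\|^p$. Together with (A.3) this gives $A(0)=0$. Put $p'=p/(p-1)$. Let $\Lambda(r)\ge1$ be a nondecreasing bound for the sizes and Lipschitz constants of $f,g$ on $\{|u|\vee|y|\le r\}$.

Initial data are taken in the separable Banach space
\[
\X=C([-\tau,0];H)\cap L^1(-\tau,0;V),
\]
which carries the sum of the two norms. We write
\[
\|\xi\|_\infty=\max_s|\xi(s)|,\qquad |\xi|_2^2=|\xi(0)|^2+\int_{-\tau}^0|\xi(s)|^2ds,\qquad x_t(s)=x(t+s).
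\]
We allow $\tau=0$. In that case $\X=H$, the maps $f,g$ depend on their first argument only, and every term below that refers to the past is omitted.

We use the following known facts; see \cite[Theorem 1.1]{lr} and \cite[Theorem 4.2.5]{lrb}.

\begin{theorem}\label{known}
{\rm(a)} Let $\tilde f(t,\omega,u)$ and $\tilde g(t,\omega,u)$ be progressively measurable, bounded, and uniformly Lipschitz in $u\in H$. For each bounded $\mathcal F_0$-measurable initial value, the equation $dx=[A(x)+\tilde f]dt+\tilde g\,dB$ has a unique $H$-continuous solution in $L^p(\Omega\times(0,T);V)$.

{\rm(b)} Let $x(0)\in L^2(\Omega;H)$ and $dx=Ydt+ZdB$ in $V^*$, where $x,Y,Z$ are progressively measurable and lie in $L^p(V)$, $L^{p'}(V^*)$, $L^2(L_2(K,H))$ over $\Omega\times(0,T)$. Then $x$ is $H$-continuous and
$d|x|^2=(2\la Y,x\ra+\|Z\|_2^2)dt+2\la Z^*x,dB\ra$.
\end{theorem}

The \emph{truncated equation} at level $R$ is \eqref{eq} with $f(u,y)$ and $g(u,y)$ multiplied by $(R+1-|u|)^+\wedge1$. If $|\xi(0)|\le R$, Theorem \ref{known}, applied on successive delay intervals, gives a unique global solution $x^{R,\xi}$ with initial segment $\xi$. Its norm cannot increase outside the ball of radius $R+1$, so $|x^{R,\xi}(t)|\le R+1$ for $t\ge0$. These solutions define the maximal solution $x=x^\xi$ of \eqref{eq}, which agrees with $x^{R,\xi}$ up to
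\[
\sigma_R=\sigma^\xi_R=\inf\{t\ge0:|x^\xi(t)|\ge R\}.
\]
Its lifetime is $\lim_R\sigma_R$. The segment process $x_t$ is continuous in $\X$ and, by pathwise uniqueness, Markov.

\begin{definition}
Equation \eqref{eq} is \emph{uniformly regular} if, for all $r,T>0$,
\[
\lim_{R\to\infty}\ \sup_{\|\xi\|_\infty\le r}P(\sigma_R^\xi\le T)=0.
\]
\end{definition}

\begin{lemma}\label{cont}
Let $\|\xi_n\|_\infty\vee\|\xi_n'\|_\infty\le R$ and $|\xi_n-\xi_n'|_2\to0$. Then $\sup_{0\le t\le T}|x^{R,\xi_n}(t)-x^{R,\xi_n'}(t)|\to0$ in probability. If \eqref{eq} is uniformly regular, the same holds without truncation.
\end{lemma}

\begin{proof}
Let $\Delta$ be the difference of the two solutions and put $Y(t)=|\Delta(t)|^2+L\int_{t-\tau}^t|\Delta|^2ds$. If $L=L(R)$ is large, (A.1) and Theorem \ref{known}(b) show that
\[
Y(t)\exp\Big(-\int_0^t(2L+\lambda+\lambda\|x^{R,\xi_n'}\|^p)ds\Big)
\]
is a nonnegative local supermartingale. By coercivity, $E\int_0^T\|x^{R,\xi_n'}\|^pds$ is bounded in $n$. The maximal inequality gives the first claim, and increasing $R$ gives the second.
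\end{proof}

We now describe our functionals. For $\xi\in\X$ we always write $u=\xi(0)$ and $y=\xi(-\tau)$. An \emph{observable} is a function $\ell$ on $\X$ of one of the following three kinds, listed with its drift $\LL\ell$ and its diffusion coefficient $\GG\ell\in K$:
\[
\begin{array}{lll}
\ell=\la u,e_i\ra, & \LL\ell=\la A(u)+f(u,y),e_i\ra, & \GG\ell=g(u,y)^*e_i;\\[3pt]
\ell=|u|^2, & \LL\ell=2\la A(u)+f(u,y),u\ra+\|g(u,y)\|_2^2, & \GG\ell=2g(u,y)^*u;\\[3pt]
\ell=\int_{-\tau}^0e^{-js}h(\xi(s))ds, & \LL\ell=h(u)-e^{j\tau}h(y)+j\ell, & \GG\ell=0.
\end{array}
\]
Here $j\ge0$ is an integer, and $h$ is either Lipschitz on bounded subsets of $H$ or the norm of $V$.

\begin{definition}
A functional $U=\Phi(\ell_1,\dots,\ell_n)$, with $\Phi\in C^\infty(\R^n)$ and observables $\ell_i$, is called \emph{tame}. We put
\[
\LL U=\sum_i\partial_i\Phi\,\LL\ell_i+\frac12\sum_{i,j}\partial_{ij}\Phi\,\la\GG\ell_i,\GG\ell_j\ra,\qquad \GG U=\sum_i\partial_i\Phi\,\GG\ell_i.
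\]
A functional is \emph{locally tame} on an open subset of $\X$ if it agrees with a tame functional near each point of that set. Inequalities for $\LL U$ are always required on $\X_0=\{\xi\in\X:u,y\in V\}$.
\end{definition}

The value of $\LL U$ does not depend on the local representation. Indeed, write $U(\xi)=\Psi(u,I(\xi))$, where $I$ collects the integrals, and suppose that $U=0$ near $\xi$. Perturbing $\xi$ on ever shorter intervals $[-\ep,0]$ shows that $\Psi(\cdot,I(\xi))$ vanishes near $u$. Hence the part $\la A+f,\Psi_u\ra+\frac12\operatorname{trace}(g^*\Psi_{uu}g)$ of $\LL U(\xi)$ is zero, and so is $\GG U(\xi)$. If $\xi$ is $V$-continuous, the remaining part is the right derivative at $0$ of $t\mapsto U(\xi((t+\cdot)\wedge0))$, which is zero. A general $\xi\in\X_0$ is a limit in $\X$ of $V$-continuous paths with the same end values.

Theorem \ref{known}(b), the finite-dimensional It\^o formula and localization give
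\[
dU(x_t)=\LL U(x_t)dt+\la\GG U(x_t),dB(t)\ra
\]
as long as $x_t$ stays in an open set where $U$ is locally tame. For $\tau=0$, a locally tame function is $C^\infty$ in the Fr\'echet sense and $\LL$ is the usual diffusion operator.

\section{Smoothing Theorem}

We first choose a tame functional to measure the size of a segment. Let $\pi_m$ be the radial retraction of $H$ onto its ball of radius $m$, applied pointwise to segments.

\begin{lemma}\label{gauge}
Let \eqref{eq} be uniformly regular. There is a smooth nondecreasing $\Theta$, with $\Theta(0)=0$ and $\Theta(r)\ge r^2$, such that $W(y)=\Theta(|y|)$ and
\[
N(\xi)=|\xi(0)|^2+\int_{-\tau}^0W(\xi(s))ds
\]
have the following properties.
\begin{enumerate}
\item[\rm(a)] $\Lambda(R\vee|y|)^4\le C_R(1+W(y))$. For $|u|\le R$, with the original or truncated coefficients,
\[
\LL N\le C_R-\alpha\|u\|^p-\tfrac12W(y),\qquad|\GG N|^4\le C_R(1+W(y)).
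\]
\item[\rm(b)] For integers $m\ge N(\xi)\vee2$, we have $P(\sup_{[0,m]}|x^\xi-x^{\pi_m\xi}|>2^{1-m})\le2^{1-m}$.
\item[\rm(c)] For all $M,T$, we have $\sup_{N(\xi)\le M}P(\sigma_R^\xi\le T)\to0$ as $R\to\infty$.
\end{enumerate}
\end{lemma}

\begin{proof}
By Lemma \ref{cont} there is $\delta_k>0$ such that $P(\sup_{[0,k]}|x^\xi-x^{\xi'}|>2^{-k})\le2^{-k}$ whenever $\|\xi\|_\infty\vee\|\xi'\|_\infty\le k+1$ and $|\xi-\xi'|_2^2\le\delta_k$. Choose $\Theta$ with $\Theta(r)\ge\Lambda(r)^4$ for $r\ge2$ and $\Theta(k)\ge k/\delta_k$ for integers $k\ge2$. Then (a) follows from Young's inequality. For $k\ge m$, the segments $\pi_{k+1}\xi$ and $\pi_k\xi$ agree at $0$. They differ by at most $1$, and only on a set of measure at most $N(\xi)/\Theta(k)\le\delta_k$. Since $\pi_k\xi=\xi$ for large $k$, summation gives (b). Finally, (b) and uniform regularity give (c).
\end{proof}

For $\tau=0$ we have $N=|u|^2$, and (a) needs no regularity hypothesis. We shall often use the bound
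\begin{equation}\label{Nbound}
N(x_t)\le N(\xi)+R^2+\tau\Theta(R)\qquad\text{if }\sup_{0\le s\le t}|x(s)|\le R.
\end{equation}

Put $N_1(\xi)=N(\xi)+\int_{-\tau}^0\|\xi(s)\|ds$. Let $v,b:\X\to\R$ be bounded on each set $\{N_1\le M\}$. We write
\[
\LL v\preceq b
\]
if for all $M,\ep>0$ there is a tame $S$ with $|S-v|\le\ep$ and $\LL S\le b+\ep$ on $\{N_1\le M\}$. Such a $v$ is continuous. The relation is preserved by sums, by positive multiples, and by limits that are uniform on the sets $\{N_1\le M\}$. If $\varphi$ is smooth, concave and nondecreasing, it implies $\LL\varphi(v)\preceq\varphi'(v)b$.

\begin{theorem}\label{smooth}
Let Assumptions \ref{asA} and \ref{asB} hold and let \eqref{eq} be uniformly regular.
\begin{enumerate}
\item[\rm(a)] Let $k,c:\R_+\to\R_+$ be bounded and Lipschitz, with $k\ge\kappa>0$. Then
\[
v(\xi)=E\int_0^\infty\exp\Big(-\int_0^tk(N(x^\xi_s))ds\Big)c(N(x^\xi_t))dt
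\]
satisfies $\LL v\preceq k(N)v-c(N)$.
\item[\rm(b)] Whenever $\LL v\preceq b$, there is for each $\ep>0$ a locally tame $U$ with $|U-v|\le\ep$ and $\LL U\le b+\ep$ on the whole space.
\end{enumerate}
\end{theorem}

The proof needs a compactness lemma and a gluing lemma. For the first, fix $M$ and $R\ge\sqrt M$, and let $f,g,\LL,\GG$ refer to the equation truncated at level $R$. Put
\[
Z=\{\zeta\in\X_0:|\zeta(0)|\le R+1,\ N(\zeta)\le M+(R+1)^2+\tau\Theta(R+1)\}.
\]
If $N(\xi)\le M$, then $x_t^{R,\xi}\in Z$ for almost all $(t,\omega)$. Let $F$ denote any of the functions
\[
F_0=2\la f,u\ra+\|g\|_2^2,\qquad F_i=\la f,e_i\ra,\qquad F_{ij}=\la g^*e_i,g^*e_j\ra
\]
of $(u,y)$. By Lemma \ref{gauge}(a), for $|u|,|u'|\le R+1$,
\begin{equation}\label{Fbound}
|F(u,y)|\le C\sqrt{1+W(y)},\qquad|F(u,y)-F(u',y)|\le C\sqrt{1+W(y)}\,|u-u'|.
\end{equation}
Fix a countable dense subset $\mathcal D$ of $\{|u|\le R+1\}$. Let $\ell_1,\ell_2,\dots$ list all observables of the first two kinds, and those of the third kind with $h=W$ or $h=F(u,\cdot)$, $u\in\mathcal D$. Each of them is bounded on $Z$.

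Let $N_1(\xi_n)\le M$ and let $z_n$ be progressively measurable $Z$-valued processes. They need not be segment processes of any path. Put $u_n(t)=z_n(t)(0)$, $y_n(t)=z_n(t)(-\tau)$ and
\[
X_n^\ell(t)=\ell(\xi_n)+\int_0^t\LL\ell(z_n)ds+\int_0^t\la\GG\ell(z_n),dB\ra.
\]
We call $(z_n)$ an \emph{approximating sequence} with data $(\xi_n)$ if, for some integer $\mu\ge1$ and every listed $\ell$,
\begin{equation}\label{approx}
\sup_nE\int_0^\infty e^{-\mu t}(\|u_n\|^p+W(y_n))dt<\infty,\qquad
E\int_0^\infty e^{-\mu t}|X_n^\ell-\ell(z_n)|dt\to0.
\end{equation}
The true segments $x_t^{R,\xi_n}$, changed on a null set, form such a sequence by Lemma \ref{gauge}(a).

\begin{lemma}\label{compact}
Every sequence with $N_1(\xi_n)\le M$ has a subsequence with the following property. There are processes $x$ and $\bar N$, the paths of $x$ lying in $C(\R_+;H)\cap L^p_{\rm loc}(\R_+;V)$, such that for every approximating sequence with these data
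\[
(u_n,N(z_n))\to(x,\bar N)\quad\text{in law in }L^2_{\rm loc}(\R_+;H)\times L^1_{\rm loc}(\R_+).
\]
\end{lemma}

\begin{proof}
\emph{Step 1: the limit equation.} The measures $dt\,\delta_{\xi_n(t-\tau)}(dy)$ on $[0,\tau]\times H$ are tight, because $\int\|\xi_n\|ds\le M$ and balls of $V$ are compact in $H$. Choose the subsequence so that they converge weakly to $dt\,\nu_t(dy)$, that $\xi_n(0)$ converges weakly in $H$ to some $x^0$, and, by Helly's theorem, that $\int_{(t-\tau)\wedge0}^0W(\xi_n(s))ds$ converges for each $t\ge0$ to some $n_0(t)$. Then $\iint Wd\nu_tdt\le M$. By uniform integrability, for continuous $h$ with $h^2\le C(1+W)$,
\begin{equation}\label{young}
h(\xi_n(t-\tau))\to\int h\,d\nu_t\quad\text{weakly in }L^2(0,\tau).
\end{equation}
Choose a Borel map $Y$ such that $Y(t,\cdot)$ carries Lebesgue measure on $(0,1)$ to $\nu_t$. For a path $x$, put $Y^x(t,r)=Y(t,r)$ if $t\le\tau$ and $Y^x(t,r)=x(t-\tau)$ if $t>\tau$. Define
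\[
\bar F(t,x)=\int_0^1F(x(t),Y^x(t,r))dr,\qquad
\bar g(t,x)\psi=\int_0^1g(x(t),Y^x(t,r))\psi(r)dr
\]
for $\psi\in L^2(0,1;K)$, and define $\bar f$ in the same way as $\bar F$. Then $\la\bar g^*e_i,\bar g^*e_j\ra=\bar F_{ij}$ and $2\la\bar f,x\ra+\|\bar g\|_2^2=\bar F_0$. With $\bar B$ cylindrical on $L^2(0,1;K)$, consider
\begin{equation}\label{limit}
dx=[A(x)+\bar f(t,x)]dt+\bar g(t,x)d\bar B,\qquad x(0)=x^0.
\end{equation}
On $[0,\tau]$, the maps $\bar f,\bar g$ are Lipschitz in $x(t)$ with a deterministic constant that is square integrable in $t$. After time $\tau$, \eqref{limit} is the truncated equation. The estimate in Lemma \ref{cont} therefore gives pathwise uniqueness. By the Yamada--Watanabe theorem \cite{kurtz}, the solution is unique in law.

\emph{Step 2: recovering the delay.} Extend $u_n$ by $\xi_n$ on $[-\tau,0)$. For a listed $h$ put
\[
d_n(t)=h(y_n(t))-h(u_n(t-\tau)),\qquad D_n(t)=\int_0^td_n(s)ds.
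\]
Then $\sup_nE\int_0^\infty e^{-\mu t}|d_n|dt<\infty$. Let $\ell$ be the observable given by $h$ and an integer $j>\mu$. Multiply the equation $\dot X_n^\ell=h(u_n)-e^{j\tau}h(y_n)+j\ell(z_n)$ by $e^{-jt}$ and integrate by parts. This gives
\[
e^{j\tau}\int_0^\infty e^{-jt}d_n\,dt=j\int_0^\infty e^{-jt}(\ell(z_n)-X_n^\ell)dt\to0\quad\text{in }L^1(P).
\]
If $\varphi\in C_c([0,\infty))$, then $e^{\mu t}\varphi$ is a uniform limit of linear combinations of $e^{-t},e^{-2t},\dots$. Hence $\int\varphi d_n\,dt\to0$ in $L^1(P)$. The average $\ep^{-1}\int_t^{t+\ep}D_n$ is an integral of this form, and it differs from $D_n$ by $O(\ep)$ in $L^1(\Omega\times(0,T))$, uniformly in $n$. Thus $D_n\to0$ in that space for every $T$.

For $h=W$ and $j=0$ we have $X_n^\ell(t)=\int_{t-\tau}^tW(u_n)ds-D_n(t)$. Therefore
\begin{equation}\label{Nlimit}
N(z_n(t))-|u_n(t)|^2-\int_{t-\tau}^tW(u_n(s))ds\to0\quad\text{in }L^1(\Omega\times(0,T)).
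\end{equation}
For $h=F(u,\cdot)$, the $d_n$ are bounded in $L^2(\Omega\times(0,T))$. So the $D_n$ are equicontinuous in $L^1(P)$, and $E|D_n(t)|\to0$ for every $t$.

\emph{Step 3: tightness.} Write $X_n^i$ for $X_n^\ell$ with $\ell=\la u,e_i\ra$, and $m_n^i$ for its martingale part. Over $\Omega\times(0,T)$, its drift is bounded in $L^{p'}$ and the density $F_{ii}(u_n,y_n)$ of its quadratic variation is bounded in $L^2$. Hence $X_n^i$ and $m_n^i$ are tight in $C(\R_+)$, and $m_n^i(t)$ is bounded in $L^4(P)$.

Let $P_k$ be the orthogonal projection onto the span of $e_1,\dots,e_k$. By compactness, $|u-P_ku|\le\ep_k\|u\|$ with $\ep_k\to0$. By \eqref{approx}, $P_ku_n-\sum_{i\le k}X_n^ie_i\to0$ in $L^1(\Omega\times(0,T);H)$. Thus $u_n$ is tight in $L^1(0,T;H)$ and, being bounded, in $L^2(0,T;H)$.

We claim that, for every $F$ and $t$,
\begin{equation}\label{replace}
\int_0^t[F(u_n(s),y_n(s))-\bar F(s,u_n)]ds\to0\quad\text{in }L^1(P).
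\end{equation}
Suppose first that, in both terms, the first argument of $F$ is replaced by a deterministic $\mathcal D$-valued step function. Then the claim follows from Step 2 and \eqref{young}. By tightness there are finitely many such step functions such that, with probability at least $1-\ep$, $u_n$ is within $\ep$ of one of them in $L^2(0,t;H)$. By \eqref{Fbound} and the Cauchy--Schwarz inequality, the upper limit of the $L^1(P)$ norm in \eqref{replace} is $O(\sqrt\ep)$. This proves the claim. Note also that $x\mapsto\int_0^t\bar F(s,x)ds$ is bounded and $L^2$-continuous on paths with $|x|\le R+1$.

\emph{Step 4: identification.} From any subsequence extract a further one along which, by Skorokhod's theorem, copies of $(u_n,(X_n^i)_i,(m_n^i)_i)$ converge almost surely to $(x,(X^i)_i,(m^i)_i)$. We may assume that $u_n\to x$ weakly in $L^p(V)$ and $A(u_n)\to\bar A$ weakly in $L^{p'}(V^*)$, over every $\Omega\times(0,T)$. By \eqref{approx}, $X^i=\la x,e_i\ra$ almost everywhere, and we take the version $x=\sum_iX^ie_i$. By \eqref{replace},
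\[
X^i(t)=\la x^0,e_i\ra+\int_0^t\la\bar A+\bar f(s,x),e_i\ra ds+m^i(t).
\]
In particular, $\bar A$ has a version that is progressively measurable for the filtration generated by the $X^i$ and $m^i$. By \eqref{replace} and the $L^4$ bound, $m^i$ and $m^im^j-\int_0^t\bar F_{ij}(s,x)ds$ are martingales for this filtration. The martingale representation theorem \cite[Theorem 8.2]{dpz} gives $\sum_im^ie_i=\int\bar g\,d\bar B$ on an extended probability space.

By Theorem \ref{known}(b), $x$ is $H$-continuous and, for $0\le\varphi\in C_c^1((0,\infty))$,
\[
-E\int\varphi'|x|^2dt=E\int\varphi\,[2\la\bar A,x\ra+\bar F_0(t,x)]dt.
\]
On the other hand, \eqref{approx} for $\ell=|u|^2$, together with \eqref{replace}, gives
\[
-E\int\varphi'|u_n|^2dt=E\int\varphi\,[2\la A(u_n),u_n\ra+\bar F_0(t,u_n)]dt+o(1).
\]
Consequently $E\int\varphi\la A(u_n),u_n\ra dt\to E\int\varphi\la\bar A,x\ra dt$. We finish with Minty's argument. Let $\psi$ be a bounded measurable $V$-valued process, and apply (A.1) to $u_n$ and $x-\ep\psi$. Since $u_n\to x$ boundedly and in measure in $H$, passing to the limit gives
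\[
2\ep E\int\varphi\la\bar A-A(x-\ep\psi),\psi\ra dt\le\lambda\ep^2E\int\varphi\,(1+\|x-\ep\psi\|^p)|\psi|^2dt.
\]
Divide by $\ep$ and let $\ep\downarrow0$, using (A.3) and (A.4). As $\varphi$ and $\psi$ are arbitrary, $\bar A=A(x)$.

Thus $x$ solves \eqref{limit}, and its law depends only on the data. By \eqref{Nlimit}, the lemma holds with $\bar N(t)=|x(t)|^2+n_0(t)+\int_{(t-\tau)^+}^tW(x(s))ds$.
\end{proof}

Of Lemma \ref{gauge}, this proof used only part (a). So when $\tau=0$, neither it nor the next corollary requires uniform regularity.

\begin{corollary}\label{cor}
Let $N_1(\xi_n)\le M$, $R\ge\sqrt M$ and $t_1>\tau$. Along a subsequence, there are $t_0\in(\tau,t_1)$, copies $\zeta_n$ of $x_{t_0}^{R,\xi_n}$, and an $\X$-valued random variable $\zeta$ with $|\zeta_n-\zeta|_2\to0$ almost surely.
\end{corollary}

\begin{proof}
By Lemma \ref{compact} and Skorokhod's theorem, copies of $x^{R,\xi_n}$ converge to $x$ in $L^2(0,t_1;H)$, almost surely and boundedly. Along a subsequence they also converge almost surely at almost every fixed time. Take such a time $t_0\in(\tau,t_1)$ and put $\zeta=x_{t_0}$.
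\end{proof}

\begin{lemma}\label{glue}
Let $(O_i)$ be a countable, locally finite open cover of an open set $O\subset\X$. Let the $U_i$ be locally tame on $\X$ and let $\eta_i>0$. Suppose that each $\xi\in O\cap\partial O_i$ lies in some $O_j$ with $U_j(\xi)+\eta_j<U_i(\xi)-\eta_i$. Then there is a locally tame $U$ on $O$ with
\[
\min(U_i-\eta_i)\le U\le\min(U_i+\eta_i),\qquad\LL U\le\max\LL U_i,
\]
where the minima and the maximum at $\xi$ are taken over $\{i:\xi\in O_i\}$.
\end{lemma}

\begin{proof}
Let $\theta_i$ be independent random variables with a smooth density supported in $[-1,1]$, and put $U(\xi)=E\min_{i:\xi\in O_i}(U_i(\xi)+\eta_i\theta_i)$. Near a given $\xi^0$, only indices with $\xi^0\in\overline{O_i}$ occur. Those with $\xi^0\in\partial O_i$ never attain the minimum there. So near $\xi^0$, $U$ is a mollified minimum of a fixed finite family of the $U_i$. A mollified minimum is smooth and concave, and its partial derivatives are nonnegative with sum one. The chain rule gives the bound on $\LL U$.
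\end{proof}

\begin{proof}[Proof of Theorem \ref{smooth}]
(a) Fix $M,\ep>0$. Let $v^R$ be defined like $v$, but for the truncated equation. By Lemma \ref{gauge}(c), choose $R\ge\sqrt M$ with $|v-v^R|\le\ep$ on $\{N\le M\}$. Truncation does not change $\LL$ on this set. We may therefore work with the truncated coefficients and the notation of Lemma \ref{compact}.

A \emph{control} is a process $z$, adapted to the filtration of $B$, that takes finitely many values in $Z$ and jumps only at finitely many deterministic times. Put $\boldsymbol\ell=(\ell_1,\dots,\ell_n)$. For $X_0\in\R^n$, and a number $\delta>0$ to be chosen, define
\begin{align*}
X(t)&=X_0+\int_0^t\LL\boldsymbol\ell(z)ds+\int_0^t\la\GG\boldsymbol\ell(z),dB\ra,\\
r_n(X,\zeta)&=c(N(\zeta))-\delta\big(\|\zeta(0)\|^p+W(\zeta(-\tau))\big)-n|X-\boldsymbol\ell(\zeta)|,\\
J_n(X_0,z)&=E\int_0^\infty e^{-\int_0^tk(N(z))ds}\,r_n(X(t),z(t))dt,\qquad\phi_n=\sup_zJ_n(\cdot,z).
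\end{align*}
The increments of $X$ do not depend on $X_0$. Hence $J_n(\cdot,z)$ and $\phi_n$ are finite and $n/\kappa$-Lipschitz. For a constant control $\zeta\in Z$, with $k_\zeta=k(N(\zeta))$, we have
\begin{equation}\label{dpp}
\phi_n(X_0)\ge E\Big[\int_0^te^{-k_\zeta s}r_n(X(s),\zeta)ds+e^{-k_\zeta t}\phi_n(X(t))\Big].
\end{equation}
To see this, divide a large cube into finitely many small cells. After time $t$, use a control that is nearly optimal for the centre of the cell containing $X(t)$, and keep $\zeta$ if $X(t)$ lies outside the cube. The Lipschitz bounds make the loss arbitrarily small.

Let $\Phi_n$ be the convolution of $\phi_n$ with a smooth probability density supported in the ball of radius $n^{-2}$. It has bounded derivatives, and $|\Phi_n-\phi_n|\le1/(\kappa n)$. Averaging \eqref{dpp} shows that $\Phi_n$ satisfies \eqref{dpp} with $r_n-1/n$ in place of $r_n$. Take $X_0=\boldsymbol\ell(\zeta)$, apply It\^o's formula and let $t\downarrow0$. We obtain
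\[
\LL\Phi_n(\boldsymbol\ell)-k(N)\Phi_n(\boldsymbol\ell)+c(N)\le\delta(\|u\|^p+W(y))+1/n\quad\text{on }Z.
\]
Put $S_n=\Phi_n(\boldsymbol\ell)+\delta(2+1/\alpha)N$, and fix $\delta$ so that $\delta(2+1/\alpha)(C_{R+1}+M)\le\ep/2$. By Lemma \ref{gauge}(a), for $n\ge2/\ep$,
\begin{equation}\label{super}
\LL S_n-k(N)S_n+c(N)\le\ep\quad\text{on }Z.
\end{equation}
The functional $S_n$ is bounded along truncated solutions that start in $\{N\le M\}$. So It\^o's formula and \eqref{super} give $S_n\ge v^R-\ep/\kappa$ on that set.

For the opposite bound we claim that
\begin{equation}\label{upper}
\limsup_{n\to\infty}\ \sup_{N_1(\xi)\le M}[\phi_n(\boldsymbol\ell(\xi))-v^R(\xi)]\le0.
\end{equation}
Otherwise there are $\eta>0$ and, along a subsequence, data $\xi_n$ and controls $z_n$ with $J_n(\boldsymbol\ell(\xi_n),z_n)\ge v^R(\xi_n)+\eta$. Since $v^R\ge0$, the expected discounted penalties are at most $\sup c/\kappa$. Hence $(z_n)$ is an approximating sequence, with any integer $\mu\ge\sup k$. The map
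\[
\Gamma(\theta)=\int_0^\infty e^{-\int_0^tk(\theta(s))ds}c(\theta(t))dt
\]
is bounded and continuous on the nonnegative functions in $L^1_{\rm loc}(\R_+)$. Apply Lemma \ref{compact} both to $(z_n)$ and to the true segments. Along a further subsequence, $E\Gamma(N(z_n))$ and $v^R(\xi_n)$ then have the same limit. This contradicts $E\Gamma(N(z_n))\ge J_n(\boldsymbol\ell(\xi_n),z_n)$ and proves \eqref{upper}.

Thus, for large $n$, we have $|S_n-v|\le C\ep$ and $\LL S_n\le k(N)v-c(N)+C\ep$ on $\{N_1\le M\}$, where $C$ depends only on $k$. This proves (a).

(b) For integers $m\ge0$ let $O_m=\{|N_1-m|<1\}$. Since $\LL N_1\le\LL N+\|u\|$, Lemma \ref{gauge}(a) gives constants $C'_m\ge1$ with $\LL N_1\le C'_m$ on $O_m$. Choose an increasing, strictly concave $C^1$ function $\psi:\R_+\to[0,\ep]$ with $\psi'(m)C'_m\le\ep$ for all $m$. Let $l_m$ be its tangent line at $m$. By strict concavity there are $\eta_m\in(0,\ep]$ with
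\[
2\eta_m+2\eta_j<l_m(j)-l_j(j)\qquad\text{whenever }|j-m|=1.
\]
Take tame $S_m$ with $|S_m-v|\le\eta_m$ and $\LL S_m\le b+\ep$ on $\{N_1\le m+1\}$, and put $U_m=S_m+l_m(N_1)$. On $\partial O_m$ we have $N_1=j$ with $|j-m|=1$, so Lemma \ref{glue} applies. It yields $U$ with $|U-v|\le4\ep$ and $\LL U\le b+2\ep$.
\end{proof}

\section{Converse Khasminskii-Type Theorem}

We can now characterize the equations to which Khasminskii's test applies.

\begin{theorem}\label{khas}
Let Assumptions \ref{asA} and \ref{asB} hold. The following are equivalent.
\begin{enumerate}
\item[\rm(i)] Equation \eqref{eq} is uniformly regular.
\item[\rm(ii)] There is a locally tame $U:\X\to\R_+$, bounded on each set $\{\|\xi\|_\infty\le r\}$, such that
\[
\LL U\le U,\qquad\lim_{R\to\infty}\ \inf_{|\xi(0)|\ge R}U(\xi)=\infty.
\]
\end{enumerate}
If $\tau=0$, they are also equivalent to:
\begin{enumerate}
\item[\rm(iii)] For each initial value in $H$, the solution is almost surely global.
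\end{enumerate}
\end{theorem}

We first construct the building blocks, which will be used again in Section 5. For $a>0$ put $\varrho_a=\inf\{t\ge0:N(x_t)\ge a\}$. Let $\chi_a$ be smooth and nondecreasing, equal to $0$ on $(-\infty,2a]$ and to $2$ on $[3a,\infty)$. As $\chi_a'$ is nonnegative with bounded second derivative, $|\chi_a''|\le C\sqrt{\chi_a'}$. By Lemma \ref{gauge}(a),
\[
\LL\chi_a(N)\le\chi_a'(N)\big(C-\tfrac12W(y)\big)+C\sqrt{\chi_a'(N)(1+W(y))}.
\]
The right side is bounded above and vanishes for $N\le2a$. So there is a bounded Lipschitz $k_a\ge0$, equal to $0$ on $[0,a]$ and at least $1$ on $[2a,\infty)$, with $\LL\chi_a(N)\le k_a(N)$. For $\kappa\ge0$ put
\[
q_{a,\kappa}(\xi)=E\int_0^\infty\exp\Big(-\kappa t-\int_0^tk_a(N(x_s))ds\Big)k_a(N(x_t))dt.
\]
Then $0\le q_{a,\kappa}\le E[e^{-\kappa\varrho_a};\varrho_a<\infty]$. For $\kappa>0$, Theorem \ref{smooth}(a) gives
\begin{equation}\label{q}
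\LL q_{a,\kappa}\preceq\kappa q_{a,\kappa}-k_a(N)(1-q_{a,\kappa}).
\end{equation}
Fix a smooth, concave, nondecreasing $\varphi$ with $\varphi(s)=s$ for $s\le\frac12$ and $\varphi(s)=1$ for $s\ge\frac32$. Put $v_{a,\kappa}=\varphi(\chi_a(N)+4q_{a,\kappa})$.

\begin{lemma}\label{block}
Let \eqref{eq} be uniformly regular. Then $0\le v_{a,\kappa}\le1$, with $v_{a,\kappa}=1$ on $\{N\ge3a\}$ and $v_{a,\kappa}\le4q_{a,\kappa}$ on $\{N\le2a\}$. Whenever \eqref{q} holds, $\LL v_{a,\kappa}\preceq\kappa v_{a,\kappa}$.
\end{lemma}

\begin{proof}
Only the last claim needs proof. With $q=q_{a,\kappa}$ and $s=\chi_a(N)+4q$,
\[
\LL v_{a,\kappa}\preceq\varphi'(s)\,[4\kappa q+k_a(N)(4q-3)].
\]
Where $\varphi'(s)\ne0$ we have $q\le3/8$. So the right side is at most $\kappa s\varphi'(s)\le\kappa\varphi(s)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{khas}]
(ii)$\Rightarrow$(i). The process $e^{-t}U(x_t)$, stopped at $\sigma_R$, is a supermartingale. Hence
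\[
P(\sigma_R\le T)\inf_{|\zeta(0)|\ge R}U(\zeta)\le e^TU(\xi).
\]

(i)$\Rightarrow$(ii). By Lemma \ref{gauge}(c) and \eqref{Nbound}, choose $a_n\ge n$ with $Ee^{-\varrho_{a_n}}\le2^{-n}$ whenever $N(\xi)\le n$. By Lemma \ref{block}, the series $v=\sum_{n\ge1}v_{a_n,1}$ converges uniformly on each set $\{N\le M\}$. It satisfies $\LL v\preceq v$ and $v\ge\#\{n:3a_n\le N\}$. Theorem \ref{smooth}(b) gives a locally tame $S$ with $|S-v|\le1$ and $\LL S\le v+1$. Take $U=S+2$.

Now let $\tau=0$. Clearly (i) implies (iii). Suppose that (iii) holds and (i) fails. Then there are $r,T,\ep>0$ and $|\xi_n|\le r$ with $P(\sigma_n^{\xi_n}\le T)\ge2\ep$. Put $R=r+1$. Up to $\sigma_R$, the process $|x|^2$ has drift bounded above and bounded diffusion coefficient. So there is $t_1>0$ with $P(\sigma_R^{\xi_n}\le t_1)\le\ep$ for all $n$. Take $t_0$ and $\zeta_n\to\zeta$ from Corollary \ref{cor}, and put $G_n(\xi)=P(\sigma_n^\xi\le T)$. By the Markov property, for $n>R$ in the subsequence,
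\[
2\ep\le\ep+EG_n(\zeta_n).
\]
Lemma \ref{cont} shows that, almost surely, $\limsup_nG_n(\zeta_n)\le G_m(\zeta)$ for every large $m$. By (iii), $G_m(\zeta)\to0$. Dominated convergence now gives a contradiction.
\end{proof}

\begin{example}
Consider \eqref{heat} with $\tau>0$. Take $H=H_0^1(0,\pi)$, $V=H^2\cap H_0^1$ and $A=\partial_x^2$. Since $H$ is a Banach algebra, Assumptions \ref{asA} and \ref{asB} hold. We have $\la-u^3,u\ra=-3\int u^2u_x^2\le0$, so
\[
\LL|u|^2\le|u|^2+|h_1(y)|^2+|h_2(y)|^2.
\]
Thus $P(\sigma_R\le\tau)\le C_r/R^2$ for $\|\xi\|_\infty\le r$, and iteration gives uniform regularity. By Theorem \ref{khas}, \eqref{heat} has a time-independent Khasminskii functional, whatever the degrees of $h_1$ and $h_2$.
\end{example}

\begin{example}\label{additive}
On $V=H=\R^2$, with $\tau>0$, consider
\[
dx_1(t)=dB(t),\qquad dx_2(t)=\exp(x_1(t-\tau)^4)dt.
\]
This fits our setting with $A(u)=-u$, and it is clearly uniformly regular. The test of \cite[Theorem 3.1]{bmy} asks for nonnegative $U(t,u)$ and $W(t,u)$, with $U$ radially unbounded, such that
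\[
\LL U(t,u,y)\le\lambda_1[1+U(t,u)+(U+W)(t-\tau,y)]-\lambda_2W(t,u),\qquad\lambda_1,\lambda_2>0,
\]
where $\LL$ includes $\partial_t$. Suppose that such functions exist. It\^o's formula and Gronwall's lemma give $E\int_0^\tau(U+W)(s,x(s))ds<\infty$, as in \cite{bmy}. For each $s\in(0,\tau)$, radial unboundedness provides a point $u$ with $\partial_{u_2}U(s+\tau,u)>0$. The inequality at that point gives $(U+W)(s,y)\ge c_se^{y_1^4}-C_s$ for all $y$, with $c_s>0$. Since $x_1(s)$ is Gaussian, $E(U+W)(s,x(s))=\infty$, a contradiction. So the additive test is not necessary, even with time-dependent functions.
\end{example}

\begin{remark}
On each bounded subset of $\X$, the functional constructed above involves only finitely many observables. For $\tau=0$, it is therefore a $C^\infty$ function on $H$ which, on any ball, is locally built from $|u|^2$ and one fixed finite set of coordinates.
\end{remark}

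\section{Converse LaSalle-Type Theorem}

In this section $f(0,0)=0$ and $g(0,0)=0$. The zero solution is \emph{stable in probability} if, for every $\ep>0$,
\[
\lim_{r\to0}\ \sup_{\|\xi\|_\infty\le r}P(\sigma_\ep^\xi<\infty)=0.
\]
It is \emph{almost surely attracting} if, for every $\xi\in\X$, with probability one $x^\xi$ is global and $|x^\xi(t)|\to0$.

The LaSalle-type theorem of \cite{bmy} also requires $U$ to tend to infinity with the norm of $V$. If $\dim H=\infty$, no continuous function on $H$ does so, because every ball of $H$ contains points of arbitrarily large $V$-norm. Our bounds therefore use the norm of $H$ only, and we prove both directions. Below, $\rho_1,\rho_2$ denote increasing homeomorphisms of $\R_+$, and $w:\R_+\to\R_+$ is continuous and vanishes exactly at $0$.

\begin{theorem}\label{las}
Let Assumptions \ref{asA} and \ref{asB} hold, with $f(0,0)=0$ and $g(0,0)=0$. The following are equivalent.
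\begin{enumerate}
\item[\rm(i)] Equation \eqref{eq} is uniformly regular, and its zero solution is stable in probability and almost surely attracting.
\item[\rm(ii)] There are $\rho_1,\rho_2,w$ and a functional $U(t,\xi)=\sum_n\theta_n(t)S_n(\xi)$ such that
\[
\rho_1(|\xi(0)|)\le U(t,\xi)\le\rho_2(\|\xi\|_\infty)+e^{-t},\qquad\partial_tU+\LL U\le e^{-t}-w(U).
\]
Here $(\theta_n)$ is a smooth, locally finite partition of unity on $\R_+$, and each $S_n$ is locally tame on all of $\X$.
\item[\rm(iii)] There are $\rho_1,\rho_2,w$ and a continuous $U:\X\to\R_+$, positive and locally tame on $\X\setminus\{0\}$, such that
\[
\rho_1(|\xi(0)|)\le U(\xi)\le\rho_2(\|\xi\|_\infty),\qquad\LL U\le-w(U)\quad\text{for }\xi\ne0.
\]
\end{enumerate}
If $\tau=0$, uniform regularity may be omitted from {\rm(i)}.
\end{theorem}

\begin{proof}
The last sentence follows from Theorem \ref{khas}.

(ii)$\Rightarrow$(i). For each $s\ge0$, the process
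\[
U(s+t,x_t)+e^{-s-t}+\int_0^tw(U(s+r,x_r))dr,
\]
stopped at $\sigma_R$, is a nonnegative supermartingale. Hence $\rho_1(R)P(\sigma_R<\infty)\le\rho_2(\|\xi\|_\infty)+2e^{-s}$. Letting $s\to\infty$ gives uniform regularity and stability in probability. Now take $s=0$. By supermartingale convergence, almost surely the integral stays bounded and $U(t,x_t)$ has a finite limit. This limit must be $0$, so $|x(t)|\to0$.

(iii)$\Rightarrow$(i). The same argument applies to $U(x_t)+\int_0^tw(U(x_r))dr$. To see that this is a supermartingale, stop it when $U(x_t)\le1/n$ and use Fatou's lemma, noting that $x_t$ stays at $0$ once it gets there.

For the rest of the proof assume (i).

\emph{Step 1: stability in terms of $N$.} Let $N(\xi_n)\to0$. For fixed $m$ we have $|\pi_m\xi_n|_2\to0$. By Lemma \ref{cont} and Lemma \ref{gauge}(b), $\sup_{[0,\tau]}|x^{\xi_n}|\to0$ in probability. Stability and the Markov property at time $\tau$ extend this to $[0,\infty)$. With \eqref{Nbound} we obtain, for every $a>0$,
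\begin{equation}\label{stab}
\lim_{r\to0}\ \sup_{N(\xi)\le r}P(\varrho_a<\infty)=0.
\end{equation}

\emph{Step 2: the attraction is uniform.} For deterministic delay equations in finite dimensions, the corresponding fact is due to Karafyllis, Pepe, Chaillet and Wang \cite{kpcw}. Fix $a>0$ and put $\Pi(\xi,T)=P(\sup_{t\ge T}|x^\xi(t)|\ge a)$. Let $T_n\to\infty$ and $\ep>0$.

Suppose first that $\|\zeta_n\|_\infty$ is bounded and $|\zeta_n-\zeta|_2\to0$ for some $\zeta\in\X$. Choose $r$ with $\Pi(\xi,0)\le\ep$ for $\|\xi\|_\infty\le2r$. Then choose $s\ge\tau$ with $P(\|x_s^\zeta\|_\infty>r)\le\ep$. By Lemma \ref{cont} and the Markov property, $\Pi(\zeta_n,T_n)\le3\ep$ for large $n$. Hence $\Pi(\zeta_n,T_n)\to0$.

Suppose next that $N_1(\xi_n)\le M$. Choose $R\ge\sqrt M$ with $P(\sigma_R^{\xi_n}\le\tau+1)\le\ep$ for all $n$. Corollary \ref{cor}, with $t_1=\tau+1$, gives along a subsequence
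\[
\Pi(\xi_n,T_n)\le\ep+E\,\Pi(\zeta_n,T_n-t_0)\to\ep.
\]
Hence $\Pi(\cdot,T)\to0$ uniformly on $\{N_1\le M\}$.

Finally, if $N(\xi)\le M$, Lemma \ref{gauge}(a) gives $\alpha E\int_0^{\tau\wedge\sigma_R}\|x\|^pdt\le M+C_R\tau$. By Lemma \ref{gauge}(c) and \eqref{Nbound}, $N_1(x_\tau^\xi)$ is then bounded in probability, uniformly in such $\xi$. By the Markov property, $\Pi(\cdot,T)\to0$ uniformly on $\{N\le M\}$. Since $a$ was arbitrary, for all $a,M>0$,
\begin{equation}\label{attr}
\lim_{T\to\infty}\ \sup_{N(\xi)\le M}P\Big(\sup_{t\ge T}N(x_t)\ge a\Big)=0.
\end{equation}
By \eqref{attr}, Lemma \ref{gauge}(c) and \eqref{Nbound}, we can choose $a_n\ge n$ with $P(\varrho_{a_n}<\infty)\le2^{-n}$ whenever $N(\xi)\le n$.

\emph{Step 3: a continuous Lyapunov functional.} For every $T$,
\[
0\le q_{a,0}-q_{a,\kappa}\le\kappa T+P\Big(\sup_{t\ge T}N(x_t)\ge a\Big).
\]
By \eqref{attr}, $q_{a,\kappa}\to q_{a,0}$ as $\kappa\downarrow0$, uniformly on each $\{N\le M\}$. So \eqref{q} holds for $\kappa=0$ as well. Also, by \eqref{attr},
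\[
1-q_{a,0}=E\exp\Big(-\int_0^\infty k_a(N(x_t))dt\Big)
\]
has a positive infimum on each $\{N\le M\}$. With $c_n=2^{-n}/\sup k_{1/n}$, define
\[
v=\sum_{n\ge1}\big(v_{a_n,0}+2^{-n}v_{1/n,0}+c_nq_{1/n,0}\big),\qquad
b=\sum_{n\ge1}c_nk_{1/n}(N)(1-q_{1/n,0}).
\]
Both series converge uniformly on each $\{N\le M\}$. Lemma \ref{block}, \eqref{q} and \eqref{stab} give $\LL v\preceq-b$ and the following properties:
\begin{itemize}
\item $\sup_{N\le r}v$ is finite and tends to $0$ as $r\to0$;
\item $\inf_{N\ge r}v$ is positive for $r>0$ and tends to $\infty$ as $r\to\infty$;
\item $b$ has a positive infimum on each $\{1/M\le N\le M\}$, hence on each $\{1/M\le v\le M\}$.
\end{itemize}
In particular, $\rho_1(|\xi(0)|)\le v(\xi)\le\rho_2(\|\xi\|_\infty)$ for suitable $\rho_1,\rho_2$.

\emph{Step 4: proof of {\rm(ii)}.} The function $w(s)=\inf_\xi\{b(\xi)+|s-v(\xi)|\}$ is $1$-Lipschitz, vanishes exactly at $0$, and satisfies $w(v)\le b$. For $\ep>0$ and $n\ge0$, Theorem \ref{smooth}(b) gives, after adding a constant, a locally tame $S_n$ with
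\[
v\le S_n\le v+\ep e^{-n},\qquad\LL S_n\le-b+\ep e^{-n}.
\]
Let $\theta_n(t)=\theta(t-n)$ be a smooth partition of unity, with $\theta$ supported in $(-1,1)$, and put $U=\sum_n\theta_nS_n$. Then $0\le U-v\le C\ep e^{-t}$ and $\partial_tU=\sum_n\theta_n'(S_n-v)$. Therefore $\partial_tU+\LL U\le C\ep e^{-t}-w(U)$, where $C$ depends only on $\theta$. Take $\ep=1/C$.

\emph{Step 5: proof of {\rm(iii)}.} The sets $O_n=\{4^{n-1}<v<4^{n+1}\}$, $n\in\mathbb Z$, form a locally finite open cover of $\X\setminus\{0\}$. Choose $\gamma_n>0$ with $b\ge2\gamma_n$ on $O_n$. By Theorem \ref{smooth}(b), take locally tame $S_n$ with $|S_n-v|\le4^n/20$ and $\LL S_n\le-b+\gamma_n$. Put $U_n=2^{-n}S_n+2^n$ and $\eta_n=2^n/20$. Then
\begin{align*}
U_{n+1}+\eta_{n+1}&\le4.2\cdot2^n<4.9\cdot2^n\le U_n-\eta_n&&\text{where }v=4^{n+1},\\
U_{n-1}+\eta_{n-1}&\le1.05\cdot2^n<1.15\cdot2^n\le U_n-\eta_n&&\text{where }v=4^{n-1}.
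\end{align*}
So Lemma \ref{glue} yields a locally tame $U$ on $\X\setminus\{0\}$. On $O_n$ we have $2\sqrt v\le2^{-n}v+2^n\le\frac52\sqrt v$ and $2^n\le2\sqrt v$. It follows that
\[
\sqrt v\le U\le3\sqrt v,\qquad\LL U(\xi)\le-\min\{2^{-n}\gamma_n:\xi\in O_n\}.
\]
Put $U(0)=0$. The first inequality gives continuity and the required bounds. By the second, $\LL U$ has a negative upper bound on each $\{1/M\le U\le M\}$. Hence $\LL U\le-w(U)$ for a suitable $w$.
\end{proof}

\begin{example}
The scalar equation $dx=x\,dt+2x\,dB$ satisfies (i). From $\xi\in(0,1)$ its solution reaches $1$ with probability $\sqrt\xi$. Any $U$ as in (iii) therefore satisfies $U(\xi)\ge U(1)\sqrt\xi$, and is not even Lipschitz at the origin. This obstruction is classical \cite{kh}. By (ii), it disappears once time dependence and an integrable term $\gamma(t)$ are allowed, as they are in the LaSalle-type tests of \cite{mao,bmy}.
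\end{example}

\begin{remark}
For $\tau>0$, uniform regularity cannot be replaced by global existence in Theorem \ref{khas} or Theorem \ref{las}. Mancilla-Aguilar and Haimovich \cite[Proposition 7]{mah} give a deterministic, locally Lipschitz system in $\R^3$ with one delay that is forward complete, locally exponentially stable and globally attractive, but not uniformly regular. It admits none of the functionals above.
\end{remark}

\end{document}
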